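\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{A Short Proof of the Common Randomness Capacity Formula for Countable Sources with Finite Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two terminals observe the components $X$ and $Y$ of a memoryless source on countable alphabets, and the first can talk to the second over a noisy memoryless channel. Labidi, Ezzine, Deppe, Wiese and Boche gave a single-letter formula for the common randomness (CR) capacity of this model when the self-informations of $X$ and $Y$ have finite second moments. We give a short proof of their formula under the weaker assumption $H(X)<\infty$. The proof uses no joint typicality, Markov lemma, binning or channel coding theorem. Following the Poisson matching method of Li and Anantharam, each terminal maximizes a randomly weighted likelihood, and the probability of agreement is bounded by one integral and Jensen's inequality. We also prove that the formula is continuous in the channel capacity, including at capacity zero.
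\end{abstract}

\section{Introduction}
Common randomness (CR) is a random variable whose value two separated terminals both know, up to a small probability of error. It raises the rates attainable in identification via channels \cite{AD,AC}, and under an additional secrecy requirement it becomes a cryptographic key \cite{Maurer}. The surveys \cite{STW,survey} describe these and other uses.

Ahlswede and Csisz\'ar \cite{AC} determined how much CR can be obtained from a finite correlated source with one-way communication. Labidi, Ezzine, Deppe, Wiese and Boche \cite[Theorem 12]{LEDWB} extended the formula to countable alphabets. On such alphabets entropy is discontinuous and strong typicality is no longer adequate. Their direct proof therefore rests on unified typicality \cite{HY} and a Markov lemma for it \cite{Ho}, combined with Wyner--Ziv binning and a channel code. The Markov lemma brings a second-moment condition on the auxiliary random variable, and much of their converse is spent verifying this condition.

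The same authors later treated Polish alphabets \cite{Polish}, using the same code with the typicality of Mitran \cite{Mitran}. There they bound the CR capacity by the left and right limits of the formula, viewed as a function of the channel capacity. These limits matter for countable alphabets too. The code in \cite{LEDWB} needs a rate strictly below the channel capacity, and the last step of the converse in \cite{LEDWB} uses right continuity without proving it.

We give a short and complete proof of the theorem of \cite{LEDWB}, assuming of the countable source only that $H(X)<\infty$. It differs from the two proofs above in three ways.
\begin{enumerate}
\item A truncation shows that finite-valued auxiliary variables suffice. No moment condition has to be verified.
\item The terminals run an exponential race on the finite set of auxiliary sequences. One calculation replaces the covering, packing and Markov lemmas, the binning and the channel code. One two-sided inequality then controls both the alphabet size and the entropy of the CR.
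\item The converse uses only past samples of $X$ in its auxiliary variable, so that the chain rule replaces the Csisz\'ar sum identity.
\end{enumerate}
We also supply the continuity argument. The outside facts used are the law of large numbers, dominated convergence, the inequalities of Jensen, Fano and Pinsker, and textbook properties of information measures.

The tools have earlier sources. The race is the finite form of the Poisson functional representation of Li and El Gamal \cite{LE}. Its use in place of covering and packing is due to Li and Anantharam \cite{LA}, whose work is the closest to ours in method. Our bound \eqref{eq:agree} combines their schemes for side information and for joint source-channel coding \cite[Theorems 3 and 4]{LA}. We derive it from scratch, using the known formula \eqref{eq:race} (see, e.g., \cite{AS}) and a Jensen step of the kind used in \cite{YAG}. Typicality has also been avoided in the related problem of secret key generation \cite{LCV,HSK}. The auxiliary variable in our converse comes from source coding with side information \cite{Wyner,AK}, and at capacity zero we use the common part of G\'acs and K\"orner \cite{GK}. Our contribution is to reduce the whole countable-alphabet theorem, boundary cases included, to these elementary steps.

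\textit{Paper Outline:} Section \ref{sec:prelim} fixes the notation and proves two lemmas on the single-letter expression. Section \ref{sec:model} states the model and the theorem. Sections \ref{sec:direct} and \ref{sec:converse} prove the direct part and the converse, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Logarithms are binary, and countable means finite or countably infinite. We write $X^n=(X_1,\dots,X_n)$, and $P^n$ for the $n$-fold product of a distribution or conditional distribution $P$. Letters of probability zero are deleted from the alphabet of every discrete random variable (RV). The symbols $D(\cdot\|\cdot)$ and $\|\cdot\|_1$ stand for relative entropy and the $\ell^1$ norm, and $U-X-Y$ denotes a Markov chain.

\subsection{Auxiliary Random Variables for Countable Alphabet}
Throughout, $(X,Y)$ takes values in a countable set $\mc X\times\mc Y$ and $H(X)<\infty$. An \emph{auxiliary RV} is an RV $U$ on a countable alphabet with $U-X-Y$. It satisfies $I(U;X,Y)=I(U;X)\le H(X)$, so the chain rule gives
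\begin{equation}\label{eq:diff}
I(U;X)-I(U;Y)=I(U;X|Y),
\end{equation}
with all three terms in $[0,H(X)]$. For $R\in[0,\infty]$, let
\begin{equation}\label{eq:F}
F(R)=\sup\{I(U;X):\ U\text{ is an auxiliary RV with } I(U;X|Y)\le R\}.
\end{equation}

\begin{lemma}\label{lem:finite}
The supremum in \eqref{eq:F} is unchanged if $U$ is required to be finite-valued.
\end{lemma}
\begin{proof}
Label the values of $U$ by positive integers and put $U_m=\min(U,m)$. This is an auxiliary RV, and $I(U_m;X|Y)\le I(U;X|Y)$ by data processing. Moreover,
\[
I(U;X)-I(U_m;X)=I(U;X|U_m)\le \Pr\{U\ge m\}\,H(X|U\ge m)\le \E\Big[\mathbf 1\{U\ge m\}\log\frac1{P_X(X)}\Big],
\]
where the last step is $D(P_{X|U\ge m}\|P_X)\ge0$. Since $H(X)<\infty$, the right-hand side tends to $0$ as $m\to\infty$.
\end{proof}

\begin{lemma}\label{lem:cont}
The function $F$ is continuous on $[0,\infty]$.
\end{lemma}
\begin{proof}
Clearly $F$ is bounded, nondecreasing, and constant on $[H(X),\infty]$. Replacing $U$ by an erasure symbol with probability $1-\lambda$, independently of $(U,X,Y)$, multiplies both $I(U;X)$ and $I(U;X|Y)$ by $\lambda$. Hence $\frac{R}{R'}F(R')\le F(R)\le F(R')$ for $0<R<R'<\infty$. This proves continuity everywhere except at $0$.

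Consider the bipartite graph that joins $x$ to $y$ when $P_{XY}(x,y)>0$. Let $g(x)$ be the connected component of $x$, and let $G=g(X)$. Since $G$ is also a function of $Y$, we have $I(G;X|Y)=0$ and so $H(G)\le F(0)$. Every auxiliary RV therefore satisfies
\[
I(U;X)=I(U;G)+I(U;X|G)\le F(0)+I(U;X|G).
\]
It suffices to show that $I(U;X|G)\to0$ along any sequence of auxiliary RVs with $I(U;X|Y)\to0$.

We suppress the sequence index and write $p_x$, $q_y$ and $\bar p_x$ for the laws of $U$ given $X=x$, given $Y=y$ and given $G=g(x)$. As $I(U;X|Y)=\sum_{x,y}P_{XY}(x,y)D(p_x\|q_y)$, Pinsker's inequality gives $\|p_x-q_y\|_1\to0$ for each edge. Summing along a path gives $\|p_x-p_{x'}\|_1\to0$ whenever $g(x)=g(x')$. Now $\bar p_x=\sum_{x'}P_{X|G}(x'|g(x))\,p_{x'}$ is a mixture with fixed weights. It follows that $\|p_x-\bar p_x\|_1\to0$ for each $x$, by dominated convergence, and that $\bar p_x\ge P_X(x)\,p_x$. By Jensen's inequality,
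\[
D(p_x\|\bar p_x)\le\log\sum_u\frac{p_x(u)^2}{\bar p_x(u)}
=\log\Big(1+\sum_u\frac{p_x(u)}{\bar p_x(u)}\big(p_x(u)-\bar p_x(u)\big)\Big)
\le\log\Big(1+\frac{\|p_x-\bar p_x\|_1}{P_X(x)}\Big),
\]
where $u$ runs over the support of $\bar p_x$. The last expression tends to $0$ and never exceeds $\log(3/P_X(x))$. Since $H(X)<\infty$, dominated convergence yields $I(U;X|G)=\sum_xP_X(x)D(p_x\|\bar p_x)\to0$.
\end{proof}

\section{System Model, Definitions and Main Result}\label{sec:model}
\subsection{System Model and Definitions}
The model is that of \cite{AC,LEDWB}. The pairs $(X_i,Y_i)$ are independent and identically distributed (i.i.d.) with a known law $P_{XY}$. Terminal $A$ sees $X^n$ and Terminal $B$ sees $Y^n$. Terminal $A$ has $n$ uses of a memoryless channel $W$ to Terminal $B$, whose output $Z^n$ depends on the source only through the input $T^n$.

The alphabets of $W$ need not be discrete. Its Shannon capacity is $C(W)=\sup I(T;Z)\in[0,\infty]$, where $Z$ is the output for a single input $T$. We recall from \cite[Ch.~7]{Gallager} that the supremum may be taken over finite-valued $T$, and that
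\begin{equation}\label{eq:channel}
I(T^n;Z^n)\le\sum_{i=1}^nI(T_i;Z_i)\le nC(W).
\end{equation}

A protocol of block length $n$ is given by a finite set $\mc K$ with $|\mc K|\ge3$ and deterministic maps $\Phi,\Lambda,\Psi$. The channel input and the two $\mc K$-valued outputs are
\[
T^n=\Lambda(X^n),\qquad K=\Phi(X^n),\qquad L=\Psi(Y^n,Z^n).
\]

\begin{definition}
A rate $H$ is achievable if there is a constant $c\ge0$ with the following property. For all $\epsilon,\gamma>0$ and all large $n$, some protocol of block length $n$ satisfies
\begin{equation}\label{eq:def}
\Pr\{K\ne L\}\le\epsilon,\qquad |\mc K|\le2^{cn},\qquad \tfrac1nH(K)>H-\gamma.
\end{equation}
The largest achievable rate is the CR capacity $C_{CR}(P_{XY},W)$.
\end{definition}

\subsection{Main Result}
As in \cite{LEDWB}, let $\mc U$ be the class of RVs $U$ on countable alphabets such that $\sum_uP_{U|X}(u|x)\log^2P_{U|X}(u|x)<\infty$ for every $x\in\mc X$.

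\begin{theorem}\label{thm:main}
Let $\mc X$ and $\mc Y$ be countable, let $H(X)<\infty$, and let $W$ be a memoryless channel. Then a largest achievable rate exists, and
\begin{equation}\label{eq:main}
C_{CR}(P_{XY},W)=\sup_{\substack{U\in\mc U,\ \ U-X-Y\\ I(U;X)-I(U;Y)\le C(W)}}I(U;X).
\end{equation}
\end{theorem}

\begin{remark}
In \cite{LEDWB}, both $\E[\log^2P_X(X)]$ and $\E[\log^2P_Y(Y)]$ are assumed finite. Since $H(X)^2\le\E[\log^2P_X(X)]$, Theorem \ref{thm:main} contains the theorem stated there.
\end{remark}

Every finite-valued RV belongs to $\mc U$. By \eqref{eq:diff} and Lemma \ref{lem:finite}, the right-hand side of \eqref{eq:main} is therefore $F(C)$, where $C=C(W)$ from now on. We show that $F(C)$ is achievable and that no larger rate is.

\section{Direct Proof of Theorem \ref{thm:main}}\label{sec:direct}
Put $c=H(X)+1$ and fix $\gamma>0$. By Lemmas \ref{lem:finite} and \ref{lem:cont}, we can choose an auxiliary RV $U$ on a finite alphabet $\mc V$, a number $a$ with
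\[
F(C)-\gamma<a<I(U;X),
\]
and a finite-valued channel input $T$ with output $Z$, such that
\begin{itemize}
\item if $C>0$, then $I(U;X|Y)<I(T;Z)$;
\item if $C=0$, then $I(U;X|Y)=0$ and $T$ is constant.
\end{itemize}
Define the likelihood ratio $w(t^n,z^n)=P^n_{T|Z}(t^n|z^n)/P_T^n(t^n)$. For every $z^n$, it satisfies
\begin{equation}\label{eq:meanone}
\sum_{t^n}P_T^n(t^n)\,w(t^n,z^n)=1.
\end{equation}

\textbf{Code Construction:} For every $\bu\in\mc V^n$, draw an exponential RV $E_\bu$ of mean $1$ and a channel word $\bT_\bu\sim P_T^n$. All draws are independent of each other and of the source. We first average over this random code and later fix one realization.

\textbf{Encoder:} Terminal $A$ computes
\[
K_0=\varphi(X^n)=\argmax_{\bu\in\mc V^n}\frac{P^n_{U|X}(\bu|X^n)}{E_\bu}
\]
and sends $\bT_{K_0}$.

\textbf{Decoder:} Terminal $B$ computes
\[
L_0=\argmax_{\bu\in\mc V^n}\frac{P^n_{U|Y}(\bu|Y^n)\,w(\bT_\bu,Z^n)}{E_\bu}.
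\]
Both terminals break ties by the same fixed order.

\textbf{Error Analysis:} For any $\bu$ and any numbers $r_\bv\ge0$, conditioning on $E_\bu=s$ gives
\begin{equation}\label{eq:race}
\Pr\{E_\bv>r_\bv E_\bu\text{ for all }\bv\ne\bu\}
=\int_0^\infty e^{-s}\prod_{\bv\ne\bu}e^{-r_\bv s}\,ds
=\Big(1+\sum_{\bv\ne\bu}r_\bv\Big)^{-1}.
\end{equation}

Condition on a source outcome $(x^n,y^n)$ of positive probability, and write $p=P^n_{U|X}(\cdot|x^n)$ and $q=P^n_{U|Y}(\cdot|y^n)$. Let $p(\bu)>0$. Then also $q(\bu)\ge P^n_{X|Y}(x^n|y^n)\,p(\bu)>0$. With $r_\bv=p(\bv)/p(\bu)$, formula \eqref{eq:race} says that $\bu$ is the encoder's unique maximizer with probability $p(\bu)$. These probabilities sum to $1$, so $K_0$ has conditional law $p$. Without the conditioning, this means that
\begin{equation}\label{eq:law}
(K_0,X^n)\sim P^n_{UX}.
\end{equation}

We next show that $\Pr\{K_0=L_0\}\to1$. If $C=0$, then $p=q$ and $w\equiv1$, so $K_0=L_0$. Let $C>0$, and keep $x^n$, $y^n$ and $\bu$ as above. We may generate the channel output by passing every word $\bT_\bv$ through its own independent copy of the channel, with output $\bZ_\bv$, and setting $Z^n=\bZ_{K_0}$. The pairs $(\bT_\bv,\bZ_\bv)$ are then i.i.d.\ with law $P^n_{TZ}$ and independent of the source and the exponentials. Put
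\[
w_\bv=w(\bT_\bv,\bZ_\bu),\qquad r_\bv=\frac{p(\bv)}{p(\bu)}+\frac{q(\bv)\,w_\bv}{q(\bu)\,w_\bu},
\]
noting that $w_\bu>0$ almost surely. On the event in \eqref{eq:race}, the first summand of $r_\bv$ forces $K_0=\bu$. Hence $Z^n=\bZ_\bu$, and the second summand forces $L_0=\bu$. Thus
\begin{align*}
\Pr\{K_0=L_0=\bu\mid x^n,y^n\}
&\overset{(a)}{\ge}\E\bigg[\Big(\frac1{p(\bu)}+\frac{\sum_{\bv\ne\bu}q(\bv)\,w_\bv}{q(\bu)\,w_\bu}\Big)^{-1}\bigg]\\
&\overset{(b)}{\ge}\E\bigg[\Big(\frac1{p(\bu)}+\frac1{q(\bu)\,w_\bu}\Big)^{-1}\bigg]
=p(\bu)\,\E\bigg[\Big(1+\frac{p(\bu)}{q(\bu)\,w_\bu}\Big)^{-1}\bigg].
\end{align*}
Step $(a)$ is \eqref{eq:race}, applied conditionally on all the pairs $(\bT_\bv,\bZ_\bv)$. Step $(b)$ is Jensen's inequality conditionally on $(\bT_\bu,\bZ_\bu)$: by \eqref{eq:meanone}, each $w_\bv$ with $\bv\ne\bu$ has conditional mean $1$, and $\sum_{\bv\ne\bu}q(\bv)\le1$.

Summing over $\bu$ and averaging over the source, we obtain
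\begin{equation}\label{eq:agree}
\Pr\{K_0=L_0\}\ge\E\Big[\frac1{1+2^{S_n}}\Big],
\end{equation}
where $S_n$ is a sum of $n$ independent copies of
\[
\log\frac{P_{U|X}(U|X)}{P_{U|Y}(U|Y)}-\log\frac{P_{T|Z}(T|Z)}{P_T(T)},\qquad (U,X,Y,T,Z)\sim P_{UXY}\times P_{TZ}.
\]
This RV is integrable because $U$ and $T$ are finite-valued, and its mean is $I(U;X|Y)-I(T;Z)<0$. By the law of large numbers, $S_n\to-\infty$ in probability. Hence the right-hand side of \eqref{eq:agree} tends to $1$.

\textbf{Cardinality and Rate:} Consider the set
\[
\mc A=\Big\{x^n:\ 2^{-cn}\le P_X^n(x^n)\le2^{-an}P^n_{X|U}\big(x^n\,\big|\,\varphi(x^n)\big)\Big\},
\]
which depends on the code. By \eqref{eq:law}, $H(X)<\infty$ and the law of large numbers,
\[
\frac1n\log\frac1{P^n_X(X^n)}\to H(X)<c,\qquad
\frac1n\log\frac{P^n_{X|U}(X^n|K_0)}{P_X^n(X^n)}\to I(U;X)>a
\]
in probability. So $\Pr\{K_0=L_0,\ X^n\in\mc A\}\to1$ on average over the code. For each $n$, fix a realization of the code for which this probability is at least its average. The encoder and decoder are now deterministic, and $\alpha_n=\Pr\{X^n\in\mc A\}\to1$.

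Let $n$ be large and put $\mc K=\varphi(\mc A)$. The left inequality in the definition of $\mc A$ gives $|\mc K|\le|\mc A|\le2^{cn}$. Obtain $K$ and $L$ from $K_0$ and $L_0$ by mapping all values outside $\mc K$ to one fixed element of $\mc K$. (If $|\mc K|<3$, add unused symbols; this is possible since $c\ge1$.) Then
\[
\Pr\{K\ne L\}\le\Pr\{K_0\ne L_0\}\to0.
\]
On $\{X^n\in\mc A\}$ we have $K=\varphi(X^n)$. The right inequality in the definition of $\mc A$ therefore gives, for every $\bu$,
\[
\Pr\{K=\bu,\ X^n\in\mc A\}\le2^{-an}\sum_{x^n}P^n_{X|U}(x^n|\bu)=2^{-an}.
\]
Consequently,
\[
H(K)\ge\alpha_nH(K|X^n\in\mc A)\ge\alpha_n(an+\log\alpha_n),
\]
and $\liminf_n\frac1nH(K)\ge a>F(C)-\gamma$. Thus \eqref{eq:def} holds with $H=F(C)$ for every $\epsilon>0$ and all large $n$. The constant $c$ depends on neither $\epsilon$ nor $\gamma$, so the rate $F(C)$ itself is achievable. \qed

\section{Converse Proof}\label{sec:converse}
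Let $H$ be achievable with constant $c$, and take a protocol satisfying \eqref{eq:def}. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put
\[
U=(K,X^{J-1},J).
\]
The pair $(X_J,Y_J)$ has law $P_{XY}$. The RV $U$ is a function of $(X^n,J)$, and given $(X^n,J)$ the law of $Y_J$ is $P_{Y|X}(\cdot|X_J)$. So $U$ is an auxiliary RV for $(X_J,Y_J)$.

Since $K$ is a function of $X^n$ and $H(X^n)<\infty$, the chain rule gives
\begin{align*}
H(K)&=I(K;X^n)=\sum_{i=1}^n\big[H(X_i)-H(X_i|K,X^{i-1})\big]=nI(U;X_J),\\
H(K|Y^n)&=I(K;X^n|Y^n)=\sum_{i=1}^n\big[H(X_i|Y_i)-H(X_i|K,X^{i-1},Y^n)\big]\overset{(a)}{\ge}nI(U;X_J|Y_J),
\end{align*}
where $(a)$ uses $H(X_i|K,X^{i-1},Y^n)\le H(X_i|K,X^{i-1},Y_i)$. In the other direction,
\[
H(K|Y^n)=I(K;Z^n|Y^n)+H(K|Y^n,Z^n)
\overset{(b)}{\le}I(T^n;Z^n)+H(K|L)
\overset{(c)}{\le}nC+1+\epsilon cn.
\]
Step $(b)$ is data processing, since $(K,Y^n)-T^n-Z^n$ and $L$ is a function of $(Y^n,Z^n)$. Step $(c)$ combines \eqref{eq:channel} with Fano's inequality and \eqref{eq:def}.

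Hence $I(U;X_J|Y_J)\le C+\epsilon c+\frac1n$, and the definition of $F$ gives
\[
H-\gamma<\tfrac1nH(K)=I(U;X_J)\le F\big(C+\epsilon c+\tfrac1n\big).
\]
Let $n\to\infty$ and then $\epsilon,\gamma\to0$. By Lemma \ref{lem:cont}, $H\le F(C)$. Theorem \ref{thm:main} is proved. \qed

\begin{remark}
The proof also allows an input constraint $\sum_{i}b(t_i)\le n\Gamma$, such as a power constraint, provided that $b\ge0$ and $b(t_0)<\Gamma$ for some letter $t_0$. The supremum defining $C(W)$ is then restricted to $\E[b(T)]\le\Gamma$. Since $I(T;Z)$ is concave in $P_T$, \eqref{eq:channel} still holds, and by mixing in $t_0$ we can arrange $\E[b(T)]<\Gamma$ in Section \ref{sec:direct}. If $C=0$, we take $T=t_0$. Terminal $A$ sends $(t_0,\dots,t_0)$ whenever $\bT_{K_0}$ violates the constraint. Averaged over the code, $\bT_{K_0}\sim P_T^n$, so this happens with vanishing probability, and it does not affect $K_0$.
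\end{remark}

\section{Conclusion}\label{sec:conclusion}
We proved the CR capacity formula of \cite{LEDWB} for every countable source with $H(X)<\infty$ and every memoryless channel. The discontinuity of entropy on countable alphabets causes no difficulty here, because the proof never takes the entropy of an empirical distribution. The infinite alphabet is handled entirely by the integrability of $\log P_X(X)$. The proof relies on this integrability, so it does not settle the corresponding question for the general Polish sources of \cite{Polish}.

\begin{thebibliography}{99}
\bibitem{AD} R. Ahlswede and G. Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography. II. CR capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~1, pp.~225--240, 1998.
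\bibitem{Maurer} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~733--742, 1993.
\bibitem{STW} M. Sudan, H. Tyagi, and S. Watanabe, ``Communication for generating correlation: A unifying survey,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~1, pp.~5--37, 2020.
\bibitem{survey} R. Ezzine, M. Wiese, W. Labidi, C. Deppe, and H. Boche, ``Common randomness: A key enabler of trustworthy 6G communication systems,'' arXiv:2609.18574, 2026.
\bibitem{LEDWB} W. Labidi, R. Ezzine, C. Deppe, M. Wiese, and H. Boche, ``Common randomness generation from sources with countable alphabet,'' in \emph{Proc. IEEE ICC}, 2023, pp.~2425--2430. Cited in the version arXiv:2210.04556.
\bibitem{HY} S.-W. Ho and R. W. Yeung, ``On information divergence measures and a unified typicality,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~12, 2010.
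\bibitem{Ho} S.-W. Ho, ``Markov lemma for countable alphabets,'' in \emph{Proc. IEEE ISIT}, 2010.
\bibitem{Polish} W. Labidi, R. Ezzine, M. Wiese, C. Deppe, and H. Boche, ``Common randomness generation from sources with infinite Polish alphabet,'' in \emph{Proc. IEEE ISIT}, 2025. Cited in the version arXiv:2405.01948.
\bibitem{Mitran} P. Mitran, ``On a Markov lemma and typical sequences for Polish alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~10, pp.~5342--5356, 2015.
\bibitem{LE} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.
\bibitem{LA} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5, 2021. Cited in the version arXiv:1812.03616.
\bibitem{AS} O. Angel and Y. Spinka, ``Pairwise optimal coupling of multiple random variables,'' arXiv:1903.00632, 2019.
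\bibitem{YAG} M. H. Yassaee, M. R. Aref, and A. Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' arXiv:1303.0696, 2013.
\bibitem{LCV} J. Liu, P. Cuff, and S. Verd\'u, ``Key capacity for product sources with application to stationary Gaussian processes,'' arXiv:1409.5844, 2014.
\bibitem{HSK} H. Hentil\"a, Y. Y. Shkel, and V. Koivunen, ``Communication-constrained secret key generation: Second-order bounds,'' \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem{Wyner} A. D. Wyner, ``On source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~3, pp.~294--300, 1975.
\bibitem{AK} R. Ahlswede and J. K\"orner, ``Source coding with side information and a converse for degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~6, pp.~629--637, 1975.
\bibitem{GK} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Problems of Control and Information Theory}, vol.~2, no.~2, pp.~149--162, 1973.
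\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. New York: Wiley, 1968.
\end{thebibliography}
\end{document}
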